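# Exact Existence Thresholds and Gaussian Limits for the Posterior Moments of Network Size in the Stochastic Blockmodel

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden network can be inferred from a random induced subgraph together with the degrees and community labels of the sampled vertices. Chen, Karbasi and Crawford introduced a posterior distribution for this problem under the stochastic blockmodel and stated a sufficient condition for its moments to exist. We determine which moments exist, and how large they are. For every data set we find the exact order of the posterior tails of the network size and of each community size. This gives a necessary and sufficient moment condition and shows that the earlier condition needs a correction. We then prove a Bernstein–von Mises theorem with convergence of all moments. For well-conditioned connection matrices it holds from dense graphs down to any density at which the expected number of sampled edges diverges. Finally, we prove a matching local minimax bound. It is attained once the likelihood includes the sampled community counts, and omitting these counts can triple the asymptotic variance.

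## 1 Introduction

A sample from a network rarely rules out a much larger and sparser network with the same degrees. Posterior distributions of network size therefore have heavy tails, and a reported posterior mean or variance may not exist. This difficulty has been studied in several settings.

**Hidden populations.** Surveys of people who inject drugs record links between respondents and their total degrees. For respondent-driven samples from an Erdős–Rényi graph, Crawford, Wu and Heimer [3] give sufficient conditions for a finite posterior mean and variance. Cheng, Eck and Crawford [2] prove asymptotic normality of the network scale-up estimator in the Erdős–Rényi model at a fixed sampling fraction.

**Online networks.** The edges among sampled users carry information about the total number of users [7]. Chen, Karbasi and Crawford [1] use a stochastic blockmodel (SBM) to estimate community sizes as well. Their algorithm PULSE samples from a posterior distribution, and their main theorem concerns the existence of its moments.

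**Repeated counts.** For binomial observations with both parameters unknown, Kahn [6] showed how the prior governs the posterior tail. Hall [5] obtained limit laws for estimators, and Schmidt-Hieber et al. [10] proved posterior contraction.

In this paper we replace the main theorem of [1] by an exact description of the posterior tails. We then find the large-sample behavior of every posterior moment, and we show when the posterior mean is asymptotically optimal. To our knowledge, neither a converse to that theorem nor the consistency of this posterior was previously known.

The tail calculation borrows the decomposition into chains of subsets used in power counting for Feynman integrals [8, 12]. The large-sample argument uses Le Cam's idea of asymptotic sufficiency and the classical Bayesian route to local minimax bounds (see [11]). Standard Bernstein–von Mises theorems do not apply directly, because the parameter is an integer vector that grows with the sample and the degree distribution has parameter-dependent support. All proofs appear in the appendix.

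## 2 Problem Formulation

The graph $G$ has $N_i$ vertices of type $i\in[K]=\{1,\dots,K\}$, and $N=\sum_iN_i$. Vertices of types $i$ and $j$ are joined independently with probability $p_{ij}=p_{ji}$. We draw a uniform sample $W$ of $n\ge1$ vertices without replacement. The data $\mathbf D$ are the induced subgraph and the degree and type $t(v)$ of each $v\in W$.

Let $V_i$ count the sampled vertices of type $i$, and put $V=(V_i)$. Let $E_{ij}$ count the sampled edges of type $(i,j)$, out of $m_{ij}=V_iV_j$ possible ones, or $m_{ii}=\binom{V_i}2$ when $i=j$. Let $\tilde d(v)$ be the number of *pendant* edges from $v$ to unsampled vertices. The unknown vector $\tilde N=(N_i-V_i)$ takes values $x\in\{0,1,\dots\}^K$. We write $|\cdot|$ for the $\ell^1$ norm, taken over $i\le j$ for symmetric matrices, so that $N=n+|x|$.

We give the $p_{ij}$, $i\le j$, independent $\mathrm{Beta}(\alpha_{ij},\beta_{ij})$ priors. Unless stated otherwise, $\tilde N$ has the prior $\phi(x)=(n+|x|)^{-\nu}$ with $\nu\ge0$. Put $a_{ij}=E_{ij}+\alpha_{ij}$, and let $g=\prod_{i\le j}g_{ij}$, where $g_{ij}$ is the $\mathrm{Beta}(a_{ij},m_{ij}-E_{ij}+\beta_{ij})$ density.

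Write $Q_{x,u}$ for the law of a sum of independent $\mathrm{Bin}(x_i,u_i)$ variables, and $p_j$ for column $j$ of $p$. Up to constants, the integrated likelihood of the edges and degrees and the likelihood of the types are
$$L(x)=\int\prod_{v\in W}Q_{x,p_{t(v)}}(\tilde d(v))\,g(p)\,dp,\qquad h(x)=\frac{\prod_i\binom{V_i+x_i}{V_i}}{\binom{n+|x|}{n}}.$$
We study the two posteriors
$$\Pr[x\mid\mathbf D]\propto\phi(x)\,h(x)^\eta L(x),\qquad\eta\in\{0,1\}.\tag{1}$$
The case $\eta=0$ is the posterior of [1]. The case $\eta=1$ uses the full likelihood of the sampling design.

**Problem 1.** Decide which moments of $N$ and $N_i$ are finite under (1), and find their behavior in large samples.

## 3 The Single-Type Criterion

Our point of comparison is Theorem 2 of [1]. Let $\lambda=\min_i\sum_ja_{ij}$. That theorem asserts that, for $\eta=0$ and bounded $\phi$, the $r$-th moment of $N$ exists if $\lambda>r+1$.

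Its proof in effect bounds $(x_i+x_j)^{-a}$ by a multiple of $x_i^{-a}x_j^{-a}$, which fails when both coordinates are large. The next theorem identifies what remains true. Here "the moment exists" includes propriety of the posterior.

**Theorem 1. (Proof in Appendix)** *Let $\eta=0$ and $r\ge0$, and suppose that every type occurs in the sample.*

1. *For the flat prior, $\lambda>r+1$ is necessary for the $r$-th moment of $N$ to exist.*
2. *For any bounded prior, $\lambda>r+1$ is sufficient if $K=1$ or if $a_{ii}\ge1$ for all $i$. The condition $\lambda\ge r+2$ is always sufficient.*
3. *For every $K\ge2$, the constant $r+2$ cannot be lowered.*

## 4 Main Results

The correct criterion must allow several communities to grow together. Say that $S\subseteq[K]$ *exposes* the pair $i\le j$ if $i\in S$ and $V_j\ge1$, or if $j\in S$ and $V_i\ge1$. When every type is sampled, this just means that the pair meets $S$. For nonempty $S$, define
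$$f(S)=\nu-|S|+\sum_{i\le j\text{ exposed by }S}a_{ij}+\eta\sum_{i\notin S}V_i,$$
and put
$$\gamma=\min_{S\neq\emptyset}f(S),\qquad\gamma_i=\min_{S\ni i}f(S).$$
Let $\chi$ be the largest number of sets in a strictly nested chain of nonempty sets with $f=\gamma$. Define $\chi_i$ in the same way from the sets that contain $i$ and have $f=\gamma_i$.

**Theorem 2. (Proof in Appendix)** *For every data set, the posterior (1) is proper if and only if $\gamma>0$. In that case, as $t\to\infty$,*
$$\Pr[N>t\mid\mathbf D]\asymp t^{-\gamma}(\log t)^{\chi-1},\qquad\Pr[N_i>t\mid\mathbf D]\asymp t^{-\gamma_i}(\log t)^{\chi_i-1}.$$
*Hence, for $r\geq0$, the $r$-th moment of $N$ is finite if and only if $r<\gamma$, and that of $N_i$ is finite if and only if $r<\gamma_i$.*

The function $f$ is submodular, so these thresholds can be computed in polynomial time [4].

We next ask how large the moments are. Fix $K$, the prior and a constant $b>0$. Consider a sequence of true models, indexed by $n\to\infty$, with size $N_0$, type proportions $\pi$ and edge probabilities $P$. We assume
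$$n\le(1-b)N_0,\qquad\pi_i\ge b,\qquad b\rho\le P_{ij}\le\rho\le1-b,\qquad n^2\rho\to\infty.\tag{2}$$
There is no upper bound on $N_0$. We call $P$ *well conditioned* if its smallest singular value is at least $b\rho$.

Let $x^0=N_0\pi-V$ be the true value of $\tilde N$, and let $M=N_0-n$. Put $U_{ij}=P_{ij}(1-P_{ij})$ and $\Gamma=\operatorname{diag}((U\pi)_j/\pi_j)$. Define
$$\Sigma=\frac Mn\Gamma+\frac{M^2}{n^2}(U+\Gamma),\qquad H=\frac n{N_0M}\big(\operatorname{diag}(\pi)^{-1}-\mathbf 1\mathbf 1^\top\big),\qquad J=P\Sigma^{-1}P+\eta H.$$
Write $\|y\|_J^2=y^\top Jy$ and $s^2=\mathbf 1^\top J^{-1}\mathbf 1$.

**Theorem 3. (Proof in Appendix)** *Assume (2) and fix any $r\ge0$.*

*(a) If $P$ is well conditioned, or if $\eta=1$, then*
$$\mathbb E\big[\|\tilde N-x^0\|_J^r\mid\mathbf D\big]=O_P(1),\qquad\mathbb E\big[|N-N_0|^r\mid\mathbf D\big]=O_P(s^r).$$
*In the first case $s\asymp N_0/(n\sqrt\rho)$. In the second case $s=O\big(N_0/(n\sqrt\rho)+N_0/\sqrt n\big)$.*

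*(b) Suppose that $P$ is well conditioned, or that $\eta=1$ and $\rho\to0$. Then there is a random vector $\hat x$ with $J^{1/2}(\hat x-x^0)\Rightarrow\mathcal N(0,I)$ such that*
$$\sum_{x\in\mathbb Z^K}(1+\|x-\hat x\|_J)^r\,\big|\Pr[x\mid\mathbf D]-\Phi(x)\big|\to0$$
*in probability. Here $\Phi(x)\propto\exp(-\|x-\hat x\|_J^2/2)$ is a probability distribution on $\mathbb Z^K$.*

The condition $n^2\rho\to\infty$ cannot be weakened. If $n^2\rho$ stays bounded, the sample has no edges with probability bounded away from zero. On that event, Theorem 2 shows that no moment of order $r\ge\nu-K+\sum_{i\le j}\alpha_{ij}$ exists.

### 4.1 Erdős–Rényi Model

For $K=1$ we have $h\equiv1$, so the two posteriors coincide. The formulas become
$$\gamma=E_{11}+\alpha_{11}+\nu-1,\qquad s^2=\frac{(N_0-n)(2N_0-n)(1-P)}{n^2P}.$$
In a network of mean degree $d$, every fixed posterior moment of $N/N_0$ tends to one as soon as $n\gg\sqrt{N_0/d}$. If instead $P$ and $n/N_0$ are constant, then $s$ stays bounded. This is why the approximation $\Phi$ must be a lattice distribution.

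### 4.2 General Stochastic Blockmodel

The lattice effect disappears when $n^2\rho/N_0^2\to0$, for instance when the graph is sparse or the sampling fraction vanishes. Let $\hat N$ be the posterior mean, set to $n$ when it does not exist. Let $\Theta_R$ be the set of models whose community sizes $(N_i')$ and edge probabilities $P'$ satisfy
$$\|(N_i')-N_0\pi\|_J\le R,\qquad|P'-P|\le R\sqrt\rho/n.$$
Write $N'=\sum_iN_i'$, and let $Z$ be a standard normal variable.

**Theorem 4. (Proof in Appendix)** *Assume the hypotheses of Theorem 3(b) and $n^2\rho/N_0^2\to0$.*

*(a) We have $(\hat N-N_0)/s\Rightarrow Z$. For every positive integer $r$, $\mathbb E[(N-\hat N)^r\mid\mathbf D]/s^r\to\mathbb EZ^r$ in probability. Equal-tailed credible intervals have asymptotically correct coverage.*

*(b) Let $\eta=1$ and $\ell(y)=\min\{y^2,a\}$ with $a>0$. Every sequence of estimators $\check N$ satisfies*
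$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\Theta_R}\mathbb E\,\ell\big((\check N-N')/s\big)\ge\mathbb E\,\ell(Z),$$
*and $\hat N$ attains equality.*

*The same statements hold for each $N_i$, with $(J^{-1})_{ii}$ in place of $s^2$.*

## 5 Examples

In these examples $K=2$, $\nu=0$, and both types are sampled.

**Effect of Missing Intra-Community Edges.** Let $\eta=0$, $E_{11}=E_{22}=0$ and $E_{12}=3$. If every $\alpha_{ij}=1/4$, then $\lambda=7/2$, and the criterion of [1] predicts a finite variance. In fact $\gamma=f(\{1,2\})=7/4$, so the variance is infinite. If every $\alpha_{ij}=1$, all three nonempty sets have $f=4$, and the tail has order $t^{-4}\log t$.

**Effect of the Type Counts.** Let every $\alpha_{ij}=1$, with $E_{11}=20$ and $E_{12}=E_{22}=0$. For $\eta=0$ we get $\gamma=1$, so the posterior mean is infinite. For $\eta=1$ we get $\gamma=\min\{V_1+1,21\}$.

**Effect of Sparsity.** For well-conditioned $P$, the eigenvalues of $P\Sigma^{-1}P$ have order $n^2\rho/N_0^2$, while $\|H\|\asymp n/N_0^2$. If $n\rho\to\infty$, the two values of $s$ are therefore asymptotically equal. In the setting of Theorem 4, the posterior of [1] is then efficient.

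Suppose instead that $n\rho\to0$ and $q=N_0/n\to\infty$. For $\eta=1$, the minimum in $s^{-2}=\min\{y^\top Jy:\mathbf 1^\top y=1\}$ is attained at $\pi+o(1)$. Since $(U+\Gamma)\pi=2U\pi$, this gives $s^2\sim2q^2/(\pi^\top P\pi)$. For $\eta=0$ we have $s^2=\mathbf 1^\top P^{-1}\Sigma P^{-1}\mathbf 1$. With $\pi=(\frac12,\frac12)$ and $P=t\begin{pmatrix}1&1\\1&5\end{pmatrix}$, these variances are asymptotic to $q^2/t$ and $3q^2/t$. Thus omitting $h$ triples the variance.

## 6 Conclusion

We have determined exactly which posterior moments of the network and community sizes exist, and we have found their large-sample behavior. The results support including the explicit factor $h$ in the target distribution of PULSE. They concern the posterior itself and give no bound on the mixing time of a sampler. The posterior shape for dense models with singular $P$, and the case of growing $K$, remain open.

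## Appendix

### Table of Notation

The following symbols are used in the proofs of Theorems 3 and 4.

| Symbol | Meaning |
|---|---|
| $\kappa=n^2\rho$ | order of the number of sampled edges |
| $q=N_0/n$ | inverse sampling fraction |
| $T_j$ and $\bar d_j=T_j/V_j$ | total and mean pendant degree in type $j$ |
| $\hat P$ | mean of the density $g$ |
| $\delta=\sqrt\rho/n$ | scale of $\hat P-P$ |
| $\tau=\sqrt{q\rho}$ | scale of $\bar d-Px^0$ |
| $\sigma=N_0\delta=\sqrt q\,\tau$ | scale of $\bar d-\hat Px^0$ |
| $\xi(x)=\bar d-\hat Px$ | degree residual |
| $\zeta(x)=x-(\mathbf 1^\top x)V/n$ | type residual |
| $\mathcal B_R$ | set of $x\in\mathbb Z^K$ with $\Vert x-x^0\Vert_J\le R$ |
| $\Omega=(\det J)^{-1/2}$ | volume scale of the posterior |

### Proof of Theorem 1

We apply Theorem 2, which is proved independently below, with $\nu=0$. Sufficiency for the flat prior implies sufficiency for every bounded prior.

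The minimum of $f$ over singletons is $\lambda-1$. This proves part 1 and the case $K=1$. If every $a_{ii}\ge1$, adding an element to $S$ cannot decrease $f(S)$, so $\gamma=\lambda-1$.

In $\sum_{i\in S}\sum_ja_{ij}$, each pair meeting $S$ occurs at most twice, and each diagonal pair occurs once. Hence $f(S)>|S|(\lambda/2-1)$. If $\lambda\ge r+2$, this gives $f(S)>r$ for $|S|\ge2$, while singletons have $f\ge r+1$. This proves part 2.

For part 3, let $0<\lambda_0<r+2$ and take a sample without edges. Put $\alpha_{12}=\lambda_0$ and $\alpha_{jj}=\lambda_0$ for $j\ge3$, and set every other $\alpha_{ij}$ equal to $\theta>0$. Then $\lambda>\lambda_0$, but $f(\{1,2\})=\lambda_0+(2K-2)\theta-2<r$ for small $\theta$. ∎

### Proof of Theorem 2

Constants in this proof may depend on the data and the prior. Let $u_{ij}=V_jx_i+V_ix_j$ for $i\ne j$, and $u_{ii}=V_ix_i$. We first show that, for all but finitely many $x$,
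$$L(x)\asymp\prod_{i\le j}(1+u_{ij})^{-a_{ij}}.\tag{3}$$

Expand $L$ over the finitely many allocations $y$, where $y_i(v)$ pendant edges of $v$ go to type $i$. Let $Y_{ij}$ be the resulting number of pendant edges of type $(i,j)$. An allocation contributes only if $y_i(v)\le x_i$ for all $i$ and $v$. Its contribution is then a constant times
$$\prod_{v,i}\binom{x_i}{y_i(v)}\prod_{i\le j}\mathrm B\big(a_{ij}+Y_{ij},\ m_{ij}-E_{ij}+\beta_{ij}+u_{ij}-Y_{ij}\big).$$
Here $Y_{ij}$ is bounded and $Y_{ij}\le u_{ij}$, so the beta function has order $(1+u_{ij})^{-a_{ij}-Y_{ij}}$. The inequality $\binom{x_i}{y_i(v)}\le(1+u_{i,t(v)})^{y_i(v)}$ gives the upper bound in (3).

For the lower bound, send all pendant edges to a type $k$ for which $x_k$ is largest. This is allowed once $x_k\ge\max_v\tilde d(v)$, and then $\binom{x_k}{\tilde d(v)}\asymp(1+u_{k,t(v)})^{\tilde d(v)}$. This proves (3). We also have $h(x)\asymp N^{-n}\prod_i(1+x_i)^{V_i}$.

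Now consider the box $2^{k_i}\le1+x_i<2^{k_i+1}$, $i\in[K]$, for integers $k_i\ge0$. Put $S_l=\{i:k_i\ge l\}$ for $1\le l\le\max_ik_i$. The box has $\prod_l2^{|S_l|}$ points, and on it
$$N\asymp2^{\max_ik_i},\qquad1+x_i\asymp2^{\#\{l:\,i\in S_l\}},\qquad1+u_{ij}\asymp2^{\#\{l:\,S_l\text{ exposes }(i,j)\}}.$$
With finitely many exceptions, the unnormalized mass of the box therefore has order $2^{-\sum_lf(S_l)}$.

Nonzero vectors $k$ correspond bijectively to chains $S^1\supsetneq\dots\supsetneq S^m\ne\emptyset$ with multiplicities $l_1,\dots,l_m\ge1$. There are finitely many chains, and the sum over multiplicities is a product of geometric series. So the total mass is finite exactly when every $f(S)>0$.

For a fixed chain, suppose that the minimum $f_*$ of the values $f(S^j)$ is attained $m_*$ times. Then, as $l\to\infty$,
$$\sum_{l_1+\dots+l_m=l}2^{-\sum_jl_jf(S^j)}\asymp2^{-lf_*}\,l^{m_*-1}.$$
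Indeed, after factoring out $2^{-lf_*}$, the nonminimizing multiplicities give convergent geometric series, and the others can be chosen in $O(l^{m_*-1})$ ways. Setting the nonminimizing multiplicities to one gives the lower bound.

Summing over chains shows that $\{\max_ik_i=l\}$ has mass of order $2^{-l\gamma}l^{\chi-1}$. This gives the tail of $N$. The coordinate $k_i$ is the total multiplicity of the sets containing $i$, and the other sets in a chain contribute a finite positive factor. The same argument therefore gives the tail of $N_i$. The moment criteria follow by integrating the tails. ∎

### Proof of Theorem 3

We first analyze the posterior based on the totals $(V,E,T)$. We then show that the individual degrees do not change the conclusions.

Fix $A>0$ and let $\mathcal G$ be the event
$$|V/n-\pi|\le A/\sqrt n,\qquad|\hat P-P|\le A\delta,\qquad|\bar d-Px^0|\le A\tau.$$
Chebyshev's inequality gives $\liminf_n\Pr[\mathcal G]\to1$ as $A\to\infty$, so it suffices to work on $\mathcal G$. On this event
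$$V_j\sim n\pi_j,\qquad x_j^0\sim M\pi_j,\qquad\hat P_{ij}\sim P_{ij},\qquad T_j\asymp\kappa q.$$
Positive constants $c,C$ may depend on $A,b,K$, the prior and any displayed subscripts. All estimates are for sufficiently large $n$.

**The matrix $J$.** We have
$$y^\top(U+\Gamma)y=\tfrac12\sum_{i,j}U_{ij}\pi_i\pi_j\Big(\frac{y_i}{\pi_i}+\frac{y_j}{\pi_j}\Big)^2\ge2\sum_iU_{ii}y_i^2.$$
So every eigenvalue of $\Sigma$ has order $\sigma^2$. With $y^\circ=y-(\mathbf 1^\top y)\pi$,
$$\|y\|_J^2=\|\Sigma^{-1/2}Py\|_2^2+\frac{\eta n}{N_0M}\sum_i\frac{(y^\circ_i)^2}{\pi_i}\asymp\frac{|Py|^2}{\sigma^2}+\frac{\eta n|y^\circ|^2}{N_0^2}.\tag{4}$$
Put $\epsilon=\kappa^{-1/2}$ if $P$ is well conditioned. Otherwise $\eta=1$, and we put $\epsilon=\kappa^{-1/2}+n^{-1/2}$. Then
$$|y|\le C\epsilon N_0\|y\|_J.\tag{5}$$
In the first case this follows directly from (4). In the second, use also $c\rho|\mathbf 1^\top y|\le|Py|+C\rho|y^\circ|$.

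Since $s=\sup_y\mathbf 1^\top y/\|y\|_J$, inequality (5) and the choice $y=\pi$ give the stated orders of $s$. Note that $\epsilon\to0$ and $\epsilon\rho\sqrt n\le2$. Under the hypotheses of part (b), $\epsilon\rho\sqrt n\to0$. For fixed $R$, (5) also gives $x_j\sim M\pi_j$ uniformly on $\mathcal B_R$.

By (4), $\|J\|\le C(\kappa+n)/N_0^2\le C$. For $R>0$ we obtain
$$cR^K\Omega\le|\mathcal B_R|\le C_R\Omega,\qquad\sum_{x\notin\mathcal B_R}(1+\|x-x^0\|_J)^{-K-1}\le C\Omega/R.\tag{6}$$
The upper bounds follow by comparison with integrals, since a unit cube has bounded $J$-diameter. For the lower bound, averaging shows that some translate of the $J$-ball of radius $R/2$ contains at least as many lattice points as its volume. Differences of these points have $J$-norm at most $R$.

**Two standard estimates.** Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $\varsigma^2>0$. Platonov's local limit theorem (see [9, Section 2]) states that
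$$\sup_k\big|\varsigma\Pr[Y=k]-\varphi((k-\mu)/\varsigma)\big|\le C/\varsigma,\tag{7}$$
where $\varphi$ is the standard normal density and $C$ is absolute. It implies
$$\Pr[Y=k]\le\frac C{1+\varsigma}\,e^{-|k-\mu|/(1+\varsigma)}.\tag{8}$$
To see this, tilt the law by $e^{tY}$ with $t=\pm1/(1+\varsigma)$. We have $\mathbb Ee^{t(Y-\mu)}\le e^{t^2\varsigma^2}\le e$. The tilted law is a Bernoulli sum with variance at least $\varsigma^2/e$, so its atoms are at most $C/(1+\varsigma)$ by (7).

The parameters of $g_{ij}$ have orders $\kappa$ and $n^2$, and its variance is asymptotic to $U_{ij}/m_{ij}\asymp\delta^2$. By Stirling's formula, its standardized density converges locally uniformly to $\varphi$. For every fixed integer $r\ge0$,
$$g_{ij}(t)\le C_r\,(t/\rho)^r\,\delta^{-1}e^{-c|t-\hat P_{ij}|/\delta}.\tag{9}$$
For $r=0$, this follows from the local convergence and log-concavity. For general $r$, the function $(t/\rho)^{-r}g_{ij}(t)$ is a bounded multiple of the beta density with first parameter $a_{ij}-r$. That density has mean $\hat P_{ij}+o(\delta)$, and the case $r=0$ applies to it.

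**The likelihood of the totals.** Define
$$F(x,p)=(n\sigma)^K\prod_jQ_{V_jx,\,p_j}(T_j),\qquad L_0(x)=\int F(x,p)g(p)\,dp.$$
Choose $c_1$ so small that $|p-\hat P|\le c_1\rho$ implies $b\rho/2\le p_{ij}\le\min\{2\rho,1-b/2\}$. For such $p$ and $|x|\asymp N_0$, each law in the product has standard deviation of order $n\tau$. Thus (8) gives
$$F(x,p)\le C(\sigma/\tau)^Ke^{-c|\bar d-px|/\tau}.\tag{10}$$
If every $x_j\asymp N_0$, then for any $y$ and any off-diagonal entries of $p$, a change of variables gives
$$\int_{\mathbb R^K}\delta^{-K}(\sigma/\tau)^Ke^{-c|y-px|/\tau}\,dp_{11}\cdots dp_{KK}\le C.\tag{11}$$
Since $L_0(0)=0$, we may assume $x\ne0$. Put $\omega=\max\{|x|/N_0,\,N_0/|x|\}$ and $X=|\xi(x)|/\sigma$.

**Lemma 1.** *For every fixed integer $r\ge0$, all $x\ne0$ and all $z\ge0$,*
$$\int_{|p-\hat P|\ge z\delta}Fg\,dp\le C_re^{-cz}(N_0/|x|)^{K+r},\tag{12}$$
$$L_0(x)\le C_r(1+X)^{-r}\omega^{-r}.\tag{13}$$

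*Proof.* Choose $k$ with $x_k\ge|x|/K$. Apply (9) with exponent $r$ to $p_{kk}$ and with exponent $0$ to the other entries. Half of the exponential decay supplies the factor $e^{-cz}$. Discard the remaining decay in $p_{1k},\dots,p_{Kk}$, and extend the integral to all $p$. We use
$$\int_0^1t^r\binom mlt^l(1-t)^{m-l}\,dt=\frac{(l+1)\cdots(l+r)}{(m+1)\cdots(m+r+1)}.$$

The entry $p_{kk}$ occurs only in factor $k$ of $F$. After conditioning on the other summands of that factor, we see that its integral against $(p_{kk}/\rho)^r$ is at most $(T_k+r)^r\rho^{-r}(V_kx_k)^{-r-1}$. Each $p_{jk}$ with $j\ne k$ now occurs only in factor $j$, whose integral is at most $(V_jx_k)^{-1}$. The other entries integrate to a constant. The total is at most
$$C_re^{-cz}\Big(\frac{n\sigma}{\delta n|x|}\Big)^K\Big(\frac{T_k}{\rho n|x|}\Big)^r,$$
which gives (12).

For (13), split the integral at $|p-\hat P|=z\delta$ and bound the outer part by (12). Let $C_1$ be a large constant. We have $1+X\le C\sqrt\kappa\,\omega$ and $n\sigma=q\sqrt\kappa$. In the first two cases below, it therefore suffices to obtain a bound smaller than every fixed negative power of $\kappa\omega$.

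*Case $|x|\ge C_1N_0$.* Take $z=c_1\sqrt\kappa$. The outer part is at most $C_re^{-c\sqrt\kappa}\omega^{-r}$ for every $r$. On the inner part, $Q_{V_1x,p_1}$ has mean of order $\kappa q\omega$, which exceeds $2T_1$. By (8), $F\le C(n\sigma)^Ke^{-c\sqrt{\kappa q\omega}}$.

*Case $|x|\le N_0/C_1$.* Take $z=\sqrt{\kappa\omega}$. The outer part is at most $Ce^{-c\sqrt{\kappa\omega}}\omega^K$. On the inner part, $Q_{V_1x,p_1}$ has mean $\mu\le3\kappa q/\sqrt\omega$. Hence
$$F\le(n\sigma)^K(e\mu/T_1)^{T_1}\le(n\sigma)^K\omega^{-c\kappa q}.$$

*Case $\omega<C_1$.* If $X\le1$, use (12) with $z=0$. Otherwise take $z=c_2X$, with $c_2$ so small that the inner part satisfies $|p-\hat P|\le c_1\rho$ and $|(p-\hat P)x|\le\sigma X/2$. There (10) gives $F\le Cq^{K/2}e^{-c\sqrt qX}\le Ce^{-c'X}$. The outer part is also at most $Ce^{-cX}$. ∎

**Lemma 2.** *There is $c_n\asymp1$, independent of $x$, such that uniformly on each $\mathcal B_R$,*
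$$L_0(x)=c_n\exp\big(-\tfrac12\xi(x)^\top\Sigma^{-1}\xi(x)\big)+o(1).$$

*Proof.* Let $F^*$ be $(n\sigma)^K/\prod_jV_j$ times the $\mathcal N(0,(M/n)\Gamma)$ density at $\bar d-px$. Let $g^*$ be the product of the $\mathcal N(\hat P_{ij},U_{ij}/m_{ij})$ densities.

Fix $z$. On $|p-\hat P|\le z\delta$ we have $g=(1+o(1))g^*$, and (7) gives $|F-F^*|=o((\sigma/\tau)^K)$. Both $F$ and $F^*$ satisfy (10). The geometric mean of these two bounds gives
$$|F-F^*|\le o(1)\,(\sigma/\tau)^Ke^{-c|\bar d-px|/\tau}.$$
By (11), the integrals of $Fg$ and $F^*g^*$ over this region differ by $o(1)$. Outside it, both integrals are at most $Ce^{-cz}$. This follows from (12) for $Fg$, and from (11) and the decay of $g^*$ for $F^*g^*$. Letting $n\to\infty$ and then $z\to\infty$ gives $L_0=\int F^*g^*+o(1)$.

Under $g^*$, the vector $px$ is normal with mean $\hat Px$. Its covariance has off-diagonal entries $x_jx_kU_{jk}/m_{jk}$ and diagonal entries $\sum_ix_i^2U_{ij}/m_{ij}$. This matrix equals $(M/n)^2(U+\Gamma)+o(\sigma^2)$. Convolving the two normal densities proves the lemma. ∎

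**The prior and the type counts.** Define
$$w(x)=\Big(\frac{n+|x|}{N_0}\Big)^{-\nu}\big(n^{(K-1)/2}h(x)\big)^\eta,\qquad\hat x=x^0+J^{-1}\big(P\Sigma^{-1}\xi(x^0)-\eta H\zeta(x^0)\big).$$
We have $|\xi(x^0)|\le C\sigma$ and $\zeta(x^0)=N_0(\pi-V/n)$. Hence $\|\hat x-x^0\|_J\le C$ by (4).

**Lemma 3.** *For every fixed $r$ and all $x$,*
$$w(x)L_0(x)\le C_r(1+\|x-x^0\|_J)^{-r}.\tag{14}$$
*Uniformly on each $\mathcal B_R$, we have $w\le C$ and, for some $c_n'\asymp1$,*
$$w(x)L_0(x)=c_n'\exp(-\|x-\hat x\|_J^2/2)+o(1).\tag{15}$$

*Proof.* Put $u=n/(n+|x|)$ and $X'=\sqrt n\,|\zeta(x)|/N_0$. Then
$$h(x)=\frac{\prod_i\Pr[\mathrm{Bin}(V_i+x_i,u)=V_i]}{\Pr[\mathrm{Bin}(n+|x|,u)=n]}.$$
The denominator is the largest atom of a law with variance at most $n$, so it is at least $c/\sqrt n$.

The $i$-th law in the numerator has mean $V_i+u\zeta_i$ and variance at most $n$. By (8), its value at $V_i$ is at most $C\sqrt{\omega/n}\,e^{-cu|\zeta_i|/\sqrt n}$. Indeed, if the mean is at least $V_i/2$, the variance is at least $cn/\omega$. Otherwise $u|\zeta_i|\ge cn$, and the exponential factor absorbs the missing $n^{-1/2}$. Since $u\ge n/(2\omega N_0)$, we obtain
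$$w(x)\le C\omega^{\nu+K/2}e^{-c\eta X'/\omega}.$$
Thus $w\le C$ on $\mathcal B_R$, and (13) gives $wL_0\le C_r(1+X+\eta X')^{-r}$ everywhere.

For $y=x-x^0$, inequality (5) gives
$$\frac{\xi(x)}\sigma=\frac{\xi(x^0)-Py}\sigma+O(\epsilon\|y\|_J),\qquad\frac{\sqrt n\,\zeta(x)}{N_0}=\frac{\sqrt n\,(\zeta(x^0)+y^\circ)}{N_0}+O(\epsilon\|y\|_J).\tag{16}$$
Together with (4) and $\epsilon\to0$, this yields $\|y\|_J\le C(1+X+\eta X')$. This proves (14).

When $\eta=1$, applying (7) to the binomial ratio shows that, on $\mathcal B_R$,
$$n^{(K-1)/2}h(x)=c_n''\exp\big(-\tfrac12\zeta(x)^\top H\zeta(x)\big)+o(1),\qquad c_n''\asymp1.$$
Combine this with Lemma 2, substitute (16), and use $H\pi=0$. Completing the square in $y$ gives (15). ∎

**The individual degrees.** Write $d_H^2(Q,Q')=\sum_k(\sqrt{Q(k)}-\sqrt{Q'(k)})^2$. The next lemma shows that two nearby degree distributions with the same mean are very close.

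**Lemma 4.** *Suppose that $x_i,x_i'\asymp N_0$, that $u_i,u_i'\asymp\rho$ are bounded away from $1$, and that $x^\top u=x'^\top u'$. If all ratios $x_i'/x_i$ and $u_i'/u_i$ are within $\theta=o(1)$ of $1$, then $d_H(Q_{x,u},Q_{x',u'})\le C\theta\rho$.*

*Proof.* We first compare $\mathrm{Bin}(m+1,t)$ with $\mathrm{Bin}(m,t+t/m)$, which has the same mean. Generate the first law from $m+1$ independent coins. Generate the second by setting one uniformly chosen coin to zero and giving the others success probability $t+t/m$.

Put $y=t/(m^2(1-t))$. The likelihood ratio between these two laws of the coins has second moment
$$\frac{(1+y)^m(1+m^2y)+m(1+y)^{m-1}(1-my)^2}{m+1}=(1+y)^{m-1}\big(1-(m-1)y+m^2y^2\big)\le e^{m^2y^2}.$$
The squared Hellinger distance is at most the Kullback–Leibler divergence, which is at most the logarithm of this moment. Taking sums cannot increase the distance, so the two binomial laws are within $my$.

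Move each $x_i$ to $x_i'$ in unit steps, keeping the mean of its binomial fixed. There are $O(\theta N_0)$ steps, each costing $O(\rho/N_0)$. We reach $Q_{x',u''}$, where $u_i''=x_iu_i/x_i'$, at total cost $O(\theta\rho)$.

Now let $u$ move linearly from $u''$ to $u'$ in unit time. Its velocity satisfies $|\dot u|\le C\theta\rho$ and $\sum_ix_i'\dot u_i=0$. Let $\Psi=\prod_i(1+u_iz)^{x_i'}$ be the generating function of $Q=Q_{x',u}$ at $1+z$. Then
$$\dot\Psi=\Psi z\sum_ix_i'\dot u_i\Big(\frac1{1+u_iz}-\frac1{1+u_1z}\Big)=\sum_{i\ge2}\frac{\dot u_i(u_1-u_i)}{x_1'}\,\partial_{u_i}\partial_{u_1}\Psi.$$
The same identity holds for the coefficients $Q(k)$.

The ratio $\partial_{u_i}\partial_{u_1}Q/Q$ is the conditional expectation, given the sum, of a product of two independent binomial scores. The $i$-th score has variance $x_i'/(u_i(1-u_i))\asymp N_0/\rho$, so this ratio has $L^2(Q)$ norm at most $CN_0/\rho$. Therefore $\|\dot Q/Q\|_{L^2(Q)}\le C\theta\rho$. Integrating the derivative of $\sqrt Q$ along the path completes the proof. ∎

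Order the sample by type. Let $\mathcal R_{x,p}(\cdot\mid T)$ be the conditional law of the pendant degrees given $V$ and $T$, defined arbitrarily if $T$ is impossible. Put
$$\Lambda=\frac{\mathcal R_{x,p}(\tilde d\mid T)}{\mathcal R_{x^0,P}(\tilde d\mid T)},\qquad L_1(x)=\int F\Lambda g\,dp,\qquad I(x)=\int F|\Lambda-1|g\,dp.$$
The posterior (1) is proportional to $wL_1$, and $|L_1-L_0|\le I$. Under the true model,
$$\mathbb E[\Lambda\mid V,E,T]\le1,\qquad\mathbb E\big[|\Lambda-1|\mid V,E,T\big]\le\big\|\mathcal R_{x,p}(\cdot\mid T)-\mathcal R_{x^0,P}(\cdot\mid T)\big\|_1\le2.\tag{17}$$

**Lemma 5.** *For fixed $R,z>0$ and every $x\in\mathcal B_R$,*
$$\mathbb E[I(x)1_{\mathcal G}\mid V]\le Ce^{-cz}+C_z\big(R\epsilon\rho\sqrt n+n^{-1/2}\big),$$
*where the constants do not depend on $R$.*

*Proof.* By (12) and (17), the region $|p-\hat P|>z\delta$ contributes at most $Ce^{-cz}$.

The remaining region lies in $|p-P|\le(z+A)\delta$. Fix such a $p$, and put $\theta=R\epsilon+(z+A)\kappa^{-1/2}$. Tilt $Q_{x,p_j}(k)$ by $e^{t_jk}$ so that its mean becomes $(Px^0)_j$. The two means differ by $O(\theta N_0\rho)$, and the derivative of the tilted mean has order $N_0\rho$ for $|t_j|\le1$. Hence $t_j=O(\theta)$. Tilting multiplies each Bernoulli odds by $e^{t_j}$, so Lemma 4 puts the tilted law within Hellinger distance $C\theta\rho$ of $Q_{x^0,P_j}$.

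The $n$ pendant degrees are independent. Their tilted and true joint laws are therefore within $C\theta\rho\sqrt n$ in $\ell^1$. Tilting leaves the conditional law given $T$ unchanged. Also, the expected $\ell^1$ distance between two conditional laws is at most twice the distance between the joint laws. So the distance in (17) has expectation at most $C\theta\rho\sqrt n$ given $V$.

Finally, on $\mathcal G$ and in this region, (9) and (10) give
$$Fg\le C\delta^{-K(K+1)/2}(\sigma/\tau)^Ke^{-c|Px^0-px|/\tau}.$$
The right side depends on the data only through $V$. By (11), its integral over $|p-P|\le(z+A)\delta$ is at most $C_z$. Fubini's theorem gives the claim. ∎

**Proof of part (a).** By (6), (14) and (17),
$$\sum_x(1+\|x-x^0\|_J)^rw(x)L_1(x)=O_P(\Omega).$$
It remains to bound the normalizing constant from below. For $R\le1$, Lemma 3 gives
$$\sum_xwL_1\ge c|\mathcal B_R|-C\sum_{x\in\mathcal B_R}I(x).$$
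Apply Lemma 5 and Markov's inequality, recalling that $\epsilon\rho\sqrt n\le2$. The right side is at least $c|\mathcal B_R|/2$, except on a subset of $\mathcal G$ of probability at most $Ce^{-cz}+C_zR+o(1)$. Choose $z$ large and then $R$ small. By (6), $\Omega/\sum_xwL_1=O_P(1)$.

This proves the first assertion. The second follows from $|N-N_0|\le s\|\tilde N-x^0\|_J$.

**Proof of part (b).** Extend $wL_1$ by zero to $\mathbb Z^K$. We claim that
$$\sum_x(1+\|x-\hat x\|_J)^r\,\big|w(x)L_1(x)-c_n'e^{-\|x-\hat x\|_J^2/2}\big|=o_P(\Omega).\tag{18}$$
By (6), (14) and (17), the terms outside $\mathcal B_R$ have expected total at most $C_r\Omega/R$ on $\mathcal G$. For fixed $R$, the terms inside total $o_P(\Omega)$ by (15) and Lemma 5, because now $\epsilon\rho\sqrt n\to0$. This proves (18). The sum of the Gaussian terms has order $\Omega$ by (6), with or without the polynomial weight. Normalizing (18) therefore gives the stated convergence.

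It remains to find the law of $\hat x$. Given $V$, the $T_j$ and $E_{ij}$ are independent Bernoulli sums with diverging variances. Also $\hat P_{ij}-E_{ij}/m_{ij}=O(n^{-2})=o(\delta)$. The central limit theorem and the covariance calculation in Lemma 2 give $\Sigma^{-1/2}\xi(x^0)\Rightarrow\mathcal N(0,I)$ conditionally on $V$, uniformly over $|V/n-\pi|\le A/\sqrt n$.

The vector $H^{1/2}\zeta(x^0)$ is a function of $V$. By the multivariate hypergeometric central limit theorem, it is asymptotically standard normal on the range of $H$. The two vectors are thus asymptotically independent. Their coefficient matrices in $J^{1/2}(\hat x-x^0)$ are
$$B_1=J^{-1/2}P\Sigma^{-1/2},\qquad B_2=-\eta J^{-1/2}H^{1/2},$$
and $B_1B_1^\top+B_2B_2^\top=I$. Passing to subsequences along which these bounded matrices and $\pi$ converge proves $J^{1/2}(\hat x-x^0)\Rightarrow\mathcal N(0,I)$. ∎

### Proof of Theorem 4

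**Part (a).** Now $\|J\|\le C(\kappa+n)/N_0^2\to0$. By Riemann summation, $J^{1/2}(x-\hat x)$ under $\Phi$ converges to $\mathcal N(0,I)$ with all moments, uniformly in $\hat x$.

Project onto the unit vector $J^{-1/2}\mathbf 1/s$ and apply Theorem 3(b). The posterior law of $(N-n-\mathbf 1^\top\hat x)/s$ converges in probability to that of $Z$, with all moments. Hence $\hat N=n+\mathbf 1^\top\hat x+o_P(s)$. Since $\mathbf 1^\top(\hat x-x^0)/s\Rightarrow Z$, all three assertions follow.

**Part (b).** Fix $R$ and take any sequence of models in $\Theta_R$, whose quantities we mark by primes. By (4) and (5),
$$N'\sim N_0,\qquad|\pi'-\pi|\le CR/\sqrt n,\qquad\Sigma'=\Sigma+o(\sigma^2).$$
The sequence satisfies the hypotheses of the theorem with $b/2$ in place of $b$ and some $\rho'\sim\rho$. Moreover, (4) and (5) give
$$\|y\|_{J'}=(1+o(1))\|y\|_J+O(R|y|/N_0)=(1+o(1))\|y\|_J.$$
Thus Theorem 3(b) and part (a) hold uniformly on $\Theta_R$, with $s'\sim s$. In particular, the maximal risk of $\hat N$ on $\Theta_R$ tends to $\mathbb E\ell(Z)$.

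For the lower bound, put the uniform prior on $\Theta_R$. Let $\Pi$ be the joint posterior of the community sizes and $p$ for $\eta=1$, $\nu=0$ and $\alpha_{ij}=\beta_{ij}=1$. It is proper with probability tending to one. Because $\eta=1$ gives the full likelihood, the posterior under the uniform prior on $\Theta_R$ is $\Pi$ conditioned on $\Theta_R$.

Under any model in $\Theta_R$, Theorem 3(b) shows that $\Pi$ is tight around the true community sizes in the norm $\|\cdot\|_J$. It is also tight around the true edge probabilities on the scale $\delta$. Indeed, by (6), (12), (14) and (17), the unnormalized mass of $\{|p-\hat P|>z\delta\}$ has expectation on $\mathcal G$ at most $(C/R_1+C_{R_1}e^{-cz})\Omega$ for every $R_1$. By (18), the normalizing constant has order $\Omega$. None of these constants depends on $R$.

The prior mass of $\Theta_{R-\sqrt R}$ tends to $(1-R^{-1/2})^{K+K(K+1)/2}$. Combining this with tightness gives
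$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,\Pi(\Theta_R^c)=0,$$
where the expectation is over both the prior and the data.

By part (a), the law of $N$ under $\Pi$, centered at its mean and divided by $s$, converges to that of $Z$. The translates of $\ell$ are uniformly bounded and uniformly Lipschitz, and $\inf_t\mathbb E\ell(Z-t)=\mathbb E\ell(Z)$. Conditioning on $\Theta_R$ changes any expected loss by at most $a\,\Pi(\Theta_R^c)$. So the Bayes risk of every estimator is at least
$$\mathbb E\ell(Z)-a\,\mathbb E\,\Pi(\Theta_R^c)-o(1).$$
The maximal risk is at least the Bayes risk, which proves the bound. Replacing $\mathbf 1$ by the $i$-th coordinate vector proves the statements for $N_i$. ∎
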